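\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\E{{\bf E}}
\def\1{{\bf 1}}
\def\M{{\mathfrak M}}
\def\fA{{\mathfrak A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\sH{\mathsf{H}}
\def\sn{\mathsf{n}}
\def\su{\mathsf{u}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\qed}{\hfill\rule[-2pt]{3pt}{6pt}\medskip}

\title{\bf Dirichlet forms related to ground states of Bose gases\\
with smooth repulsive potentials of finite range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
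We consider bosons on a torus of any dimension, interacting through a smooth, nonnegative, compactly supported pair potential that is positive at the origin. We take the thermodynamic limit along any sequence for which the distribution of the positions in the ground state converges to a random point field $\mu$. We prove that the ground state diffusions converge to the Markov process given by the Dirichlet form of $\mu$ that has the polynomials as a core. Thus the method of space-time correlation functions and the method of Dirichlet forms produce the same dynamics, although no formula for $\mu$ is known. We also prove that the limit ground state is cyclic for the particle density, and that its Hamiltonian is the Dirichlet operator of $\mu$. Neither the density nor the potential is assumed to be small.
\end{abstract}

\section{Introduction.}

A basic question about infinitely many Brownian particles is whether their time evolution can be read off from their equilibrium distribution. The best understood example comes from random matrix theory. For $N$ points on a circle of length $L$, let
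$$
\Psi(x)={\rm const.}\prod_{i<j}\Big|\sin\frac{\pi(x_i-x_j)}{L}\Big| .
$$
Then $\Psi^2$ is the density of the circular unitary ensemble, and
\begin{equation}\label{sde}
dX_j(t)=dB_j(t)+\nabla_j\log\Psi(X(t))\,dt,\qquad 1\le j\le N,
\end{equation}
is Dyson's model with $\beta=2$.

There are two routes to infinite volume. The first takes the limit of the space-time correlation functions of \eqref{sde} \cite{Spo,KT}. The second takes only the limit $\mu$ of the static measures. It then uses the diffusion associated with the closure of
\begin{equation}\label{form}
\cE^\mu(f,f)=\frac12\int\sum_j|\nabla_jf|^2\,d\mu
\end{equation}
on local smooth functions \cite{O96,O13}. Osada and Tanemura \cite{OT14} studied polynomial cores of \eqref{form} as a step towards showing that the two routes lead to the same process. They completed this program in \cite{OT16,OT20}.

The function $\Psi$ above is also the ground state of impenetrable bosons in one dimension \cite{Gir}. Both routes make sense for the ground state $\Psi$ of any Bose gas
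\begin{equation}\label{ham}
H=-\frac12\sum_{j=1}^N\Delta_j+\sum_{i<j}v(x_i-x_j)
\end{equation}
on a $d$-dimensional torus, and \eqref{sde} is then the quantum evolution in imaginary time.

In this generality, the identity of the two constructions is an old postulate of quantum theory. Araki \cite{Ara} observed that, if the vacuum is cyclic for the time-zero field, then the vacuum measure gives the matrix elements of the Hamiltonian by a formula like \eqref{form}. The theory of local current algebras \cite{DS,Men} applies this idea to the particle density; see \cite{VM} for a survey. It was carried out for the free Bose gas in \cite{GGPS}. In \cite{AKR} the authors start from a classical Gibbs measure and use \eqref{form} to define a Hamiltonian. To our knowledge, neither the cyclicity nor the identification of the Hamiltonian has been proved for an interacting gas \eqref{ham} of positive density in dimension $d\ge2$. A related difficulty is that the Hilbert space reconstructed from time-dependent correlation functions might be larger than the one generated at time zero \cite[Section 6.3]{BR}.

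We settle these questions in every dimension and at every density, when $v$ is smooth, nonnegative and compactly supported with $v(0)>0$. The results hold along every sequence for which the static measures converge. We do not prove that the static limit is unique, and hard cores are not covered.

Earlier identifications of infinite-volume limits use an explicit logarithmic derivative of $\mu$. In addition, they either assume a property close to Markov uniqueness \cite{GKR}, or use the uniqueness of solutions of an infinite-dimensional SDE \cite{OT20,KOT,OO}. For \eqref{ham} no formula for $\mu$ or for the drift is available. We proceed instead in three steps.

\vskip1mm\noindent
(i) For a local operator $A$, the function $A\Psi/\Psi$ can be approximated by local functions of the configuration, uniformly in the volume.

\vskip1mm\noindent
(ii) If $A$ is a difference operator, the approximating functions can be chosen with bounded Dirichlet energy.

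\vskip1mm\noindent
(iii) The real-time evolution of a local excitation can be approximated in energy norm by vectors $A\Psi$ as in (ii).

\medskip

The main point is (ii). The usual criteria for such an approximation ask that a sum of conditional variances of the drift stay bounded (cf.\ \cite{Ebe}). Here that sum is expected to grow like the surface of the box. We therefore displace particles at random at many distant sites, and try to infer from the new configuration which particles were moved. The Dirichlet energies of the square roots of the successive posterior probabilities add up to at most the loss of kinetic energy. Since $\Psi$ minimizes the energy, this loss is at most a constant per site.

This argument combines the projection property of Fisher information (see \cite{Car}) with the use of many separated local modifications, which is familiar from the Gibbs variational principle \cite{LaR}. Step (iii) uses the argument of Lieb and Robinson \cite{LR} after truncating local particle numbers, as has been done for lattice bosons \cite{KuS,DLL}. For other approaches to the dynamics of continuous systems, see \cite{Buc} on the resolvent algebra and \cite{GNRS} on fermions with smeared interactions.

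\section{Preliminaries}

Let $\M$ be the space of configurations $\xi=\sum_j\delta_{x_j}$ on $\R^d$ with the vague topology, and write $\la\phi,\xi\ra=\sum_j\phi(x_j)$. A function on $\M$ is {\em local} if it depends only on the restriction of $\xi$ to a compact set. A local function $f$ is {\em smooth} if $f(\sum_{j\le k}\delta_{x_j})$ is smooth on $\R^{dk}$ for every $k$. We write $\nabla$ for the gradient in all the particles. Consider the functions
$$
f(\xi)=\Theta(\la\phi_1,\xi\ra,\dots,\la\phi_l,\xi\ra),\qquad \phi_1,\dots,\phi_l\in C_0^\infty(\R^d;\R).
$$
As in \cite{OT14}, $\cP$ consists of those with $\Theta$ a polynomial, and $\cP_0$ of those with $\Theta\in C_b^\infty(\R^l)$. For a probability $\mu$ on $\M$, let $\cD_\infty^\mu$ be the set of local smooth functions with
$$\|f\|_1^2=\cE^\mu(f,f)+\|f\|^2_{L^2(\mu)}<\infty.$$
Functions may be complex valued, and inner products are antilinear in the first entry.

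We identify $\T_L=\R^d/L\Z^d$ with $[-L/2,L/2)^d$. On $\T_L$ the potential $v$ is periodized, and $V=\sum_{i<j}v(x_i-x_j)$. Let $E_0(n,L)$ be the lowest eigenvalue of $-\frac12\Delta+V$ on $L^2(\T_L^n)$, with no symmetry imposed, and let $E_0(0,L)=0$. For $n=N$ the normalized positive eigenfunction $\Psi$ is unique. Hence it is symmetric and translation invariant, and it is smooth when $v$ is smooth. We put
$$G=H-E_0(N,L)\ge0.$$
The symbols $\|\cdot\|$ and $\la\cdot,\cdot\ra$, applied to wave functions, refer to $L^2(\T_L^N,dx)$.

We consider a sequence of pairs $(N,L)$ and index it by $L$. Let $\E_L$ denote integration against $\Psi^2dx$, and let $\mu_L$ be the law of $\xi=\sum_j\delta_{x_j}$. We identify $L^2(\mu_L)$ with the symmetric functions in $L^2(\Psi^2dx)$. Let $\Xi_L(t)=\sum_j\delta_{X_j(t)}$, where $X$ is the stationary solution of \eqref{sde}. Its generator is $-\sH_L$, where $\sH_L=\Psi^{-1}G\Psi$. Its Dirichlet form is
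$$
\cE_L(F,F)=\tfrac12\E_L|\nabla F|^2=\la F\Psi,G(F\Psi)\ra .
$$
This identity also holds for nonsymmetric $F$.

Suppose that $\mu_L\to\mu$ weakly. Following \cite{KS}, for $F_L\in L^2(\mu_L)$ and $F\in L^2(\mu)$ we write $F_L\to F$ if for each $\ve>0$ there is $g\in C_b(\M)$ such that
$$
\|F-g\|_{L^2(\mu)}<\ve,\qquad \limsup_L\|F_L-g\|_{L^2(\mu_L)}<\ve .
$$
One may take $g\in\cP_0$. An equivalent condition is that the norms converge and the inner products with all $g\in\cP_0$ converge. We use the following elementary consequences freely.
\begin{itemize}
\item Inner products of convergent sequences converge.
\item A sequence converges if convergent sequences approximate it in the seminorm $\limsup_L\|\cdot\|_{L^2(\mu_L)}$.
\item Convergence is preserved by Lipschitz compositions and by multiplication with uniformly bounded convergent sequences. It is also preserved by integrating a norm-bounded measurable family against a finite measure.
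\end{itemize}

A {\em local observable} in a bounded open cube $B$ is a bounded sequence $A=(A_n)_{n\ge0}$ of operators on the symmetric subspaces of $L^2(B^n)$. It acts on a symmetric $N$-particle function by applying $A_n$ to the variables in $B$, on the set where exactly $n$ of them lie in $B$. These algebras increase with $B$, and we denote their union by $\fA$. It contains the bounded local functions as multiplication operators.

\section{Main results.}

Let $d\ge1$. We make two assumptions.

\vskip2mm\noindent
(A.0)\quad $v\in C_0^\infty(\R^d)$ is even and nonnegative, and $v(0)>0$.

\vskip2mm\noindent
(A.1)\quad $L\to\infty$, $N/L^d\to\rho\in(0,\infty)$, and $\mu_L\to\mu$ weakly.

\vskip2mm\noindent
Since $\mu_L$ has intensity $N/L^d$, the last condition always holds along a subsequence.

\begin{thm}\label{th1}
Assume {\rm(A.0)} and {\rm(A.1)}.

\noindent{\rm(1)} $(\cE^\mu,\cD_\infty^\mu)$ is closable on $L^2(\mu)$, and $\cP$ is a core of its closure $(\cE^\mu,\cD^\mu)$.

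\noindent{\rm(2)} Let $\sH\ge0$ be the self-adjoint operator of this closure. Then $\Xi_L$ converges in law in $C([0,\infty);\M)$. The limit is the $\mu$-reversible Markov process with semigroup $e^{-t\sH}$.
\end{thm}

For the quantum counterpart, let $\mu_y$ be the reduced Palm measure of $\mu$ at $y$, chosen covariantly under translations. The one-particle density matrix of $\Psi$ is
$$
\Gamma_L(h)=\frac N{L^d}\int\Psi(x)\Psi(x_1+h,x_2,\dots,x_N)\,dx .
$$

\begin{thm}\label{th2}
Assume {\rm(A.0)} and {\rm(A.1)}.

\noindent{\rm(1)} There is a $*$-representation $\pi$ of $\fA$ on $L^2(\mu)$, depending only on $v$ and $\mu$, in which bounded continuous local functions act by multiplication. For all $A^0,\dots,A^n\in\fA$ and $t_1,\dots,t_n\in\R$,
$$
\lim_L\la\Psi,A^0e^{it_1G}A^1\cdots e^{it_nG}A^n\Psi\ra
=\la1,\pi(A^0)e^{it_1\sH}\pi(A^1)\cdots e^{it_n\sH}\pi(A^n)1\ra_{L^2(\mu)} .
$$
{\rm(2)} The measures $\mu_y$ are mutually equivalent, and $\lim_L\Gamma_L(h)=\rho\int\sqrt{d\mu_0\,d\mu_h}$ for every $h\in\R^d$.
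\end{thm}

\begin{cor}
Under {\rm(A.0)} and {\rm(A.1)}, the ground states converge on $\fA$ to a state with GNS triple $(L^2(\mu),\pi,1)$. The vacuum is cyclic for the operators $e^{i\la\phi,\xi\ra}$ alone. The time-dependent correlation functions reconstruct the same Hilbert space. Their Hamiltonian is $\sH$, which has $\cP$ as a form core.
\end{cor}

\pf The functions $e^{i\la\phi,\xi\ra}$, $\phi\in C_0^\infty(\R^d;\R)$, are total in $L^2(\mu)$. The claims now follow from Theorem \ref{th2}(1) and Theorem \ref{th1}(1). \qed

\section{Proof of Theorem \ref{th1}.}

By scaling, we assume that $v$ is supported in the unit ball. All statements concern sufficiently large $L$, and the constants $c,C$ never depend on $L$.

Let $\cI_k$ be the set of ordered $k$-tuples of distinct labels in $\{1,\dots,N\}$. For $I\in\cI_k$ put $x_I=(x_i)_{i\in I}$ and $\xi^I=\sum_{j\notin I}\delta_{x_j}$. For $h\in\R^{dk}$, let $x+h^I$ be obtained from $x$ by replacing $x_I$ with $x_I+h$. We set $h^\emptyset=0$.

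Fix a smooth $\kappa:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A {\em cutoff} is a function $\varphi\in C_0^\infty(\R^d)$ with $0\le\varphi\le1$. It satisfies $|\nabla\varphi|^2\le C\varphi$. Therefore
\begin{equation}\label{cut}
\kappa_K=\kappa(\la\varphi,\xi\ra/K)\quad\text{satisfies}\quad|\nabla\kappa_K|^2\le C/K .
\end{equation}

\subsection{A priori estimates and the core.}

Put $U_j=\sum_{i\ne j}v(x_i-x_j)$ and $\lambda=\sup_LNL^{-d}\int v$. Adding a particle with constant wave function shows that $E_0(n+1,L)\le E_0(n,L)+\lambda$ for $n<N$. Also, $E_0(n,L)$ is nondecreasing in $n$ because $v\ge0$. Hence
\begin{equation}\label{remove}
E_0(N,L)\le E_0(n,L)+\lambda(N-n)_+,\qquad G+\lambda\ge-\tfrac12\Delta_j+U_j .
\end{equation}
For real Lipschitz $\zeta$ and smooth $\Phi$ we have, in the sense of forms,
\begin{equation}\label{ims}
\la\zeta\Phi,G(\zeta\Phi)\ra={\rm Re}\,\la\zeta^2\Phi,G\Phi\ra+\tfrac12\|\Phi\nabla\zeta\|^2 .
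\end{equation}

\begin{lem}\label{l1}
Let ${\bf B}$ be a product of $k$ balls and let $\alpha$ be a multi-index. There are $C$ and $m$, independent of the centers of the balls, such that all $\Phi\in C^\infty(\T_L^N)$ satisfy
\begin{equation}\label{ap1}
\sum_{I\in\cI_k}\|\1_{\bf B}(x_I)\partial_I^\alpha\Phi\|^2\le C\|(1+G)^m\Phi\|^2 .
\end{equation}
If $|c_I(x)|\le\1_{\bf B}(x_I)$ and $h$ stays in a bounded set, then likewise
\begin{equation}\label{ap2}
\Big\|\sum_{I\in\cI_k}c_I\,(\partial_I^\alpha\Phi)(\cdot+h^I)\Big\|\le C\|(1+G)^m\Phi\| .
\end{equation}
Moreover, for each ball $B$ there is $a>0$ with $\sup_L\E_Le^{a\xi(B)}<\infty$.
\end{lem}

\pf Let $\sn=\sum_je^{-2|x_j|}$, where $|x|$ is the distance to $0$ in $\T_L$. Then $|\nabla\sn|^2\le4\min(\sn,\sn^2)$. Divide $\T_L$ into cubes $\Box$, with sides bounded below, so small that $v(x-y)\ge v_0>0$ whenever $x,y$ lie in the same cube. Let $\sn_\Box$ be the contribution of $\Box$ to $\sn$. By the Schwarz inequality,
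$$
\sum_je^{-2|x_j|}(U_j+v_0)\ge v_0\sum_\Box\xi(\Box)\sn_\Box
\ge v_0\sum_\Box\frac{\sn_\Box^2}{\sup_\Box e^{-2|x|}}\ge c\,\sn^2 .
$$
Apply \eqref{remove} and \eqref{ims} with $\zeta=e^{-|x_j|}g(\sn)$, and sum over $j$. This gives
$$
\int(c\sn^2-C\sn)g(\sn)^2|\Phi|^2\le{\rm Re}\,\la\sn g(\sn)^2\Phi,G\Phi\ra+\int\sn\,g'(\sn)^2|\nabla\sn|^2|\Phi|^2 .
$$
Taking $\Phi=\Psi$ and $g(\sn)=e^{a\sn}$ with $8a^2=c$, we obtain the exponential moment. Taking $g(\sn)=\sn^l$, we obtain
$$c\|\sn^{l+1}\Phi\|\le\|\sn^lG\Phi\|+C_l\|\sn^l\Phi\|,$$
and so $\|\sn^l\Phi\|\le C_l\|(1+G)^l\Phi\|$ by induction. Translation invariance and H\"older's inequality now give \eqref{ap1} for $\alpha=0$.

We continue by induction on $|\alpha|$, for all $k$ at once. Note that inserting a power of $\xi(B)$ in the left side of \eqref{ap1} only produces sums of the same type over longer tuples. Take a real $\zeta\in C_0^\infty(\R^{dk})$ equal to $1$ on ${\bf B}$, and put $\Phi_I=\zeta(x_I)\partial_I^\alpha\Phi$. For $j\in I$, \eqref{remove} and \eqref{ims} yield
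$$
\tfrac12\|\nabla_j\Phi_I\|^2\le\lambda\|\Phi_I\|^2+\tfrac12\|\,|\nabla\zeta|\,\partial_I^\alpha\Phi\|^2
+{\rm Re}\,\big\la\Phi_I,\zeta\,(\partial_I^\alpha G\Phi-[\partial_I^\alpha,V]\Phi)\big\ra .
$$
The commutator has order less than $|\alpha|$. On the support of $\zeta$, its coefficients are bounded by a constant times the number of particles in $k$ enlarged balls. After summation over $I$, the induction hypothesis for $\Phi$ and $G\Phi$ bounds every term. This proves \eqref{ap1}. Finally, \eqref{ap2} follows from \eqref{ap1} by the Schwarz inequality in $I$ and the change of variables $x\mapsto x-h^I$. \qed

\begin{lem}\label{l2}
Theorem \ref{th1}{\rm(1)} holds, and $\cP_0$ is also a core. If $F_L$ are smooth and $F_L\to F\in\cD^\mu$, then
\begin{equation}\label{lsc}
\cE_L(g,F_L)\to\cE^\mu(g,F)\quad(g\in\cP_0),\qquad\cE^\mu(F,F)\le\liminf_L\cE_L(F_L,F_L).
\end{equation}
\end{lem}

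\pf The exponential moments pass to $\mu$, so $\cP,\cP_0\subset\cD_\infty^\mu$. Let $f\in\cD_\infty^\mu$ depend on a compact subset of an open cube $B$, and take a cutoff equal to $1$ on $B$. By \eqref{cut}, $\|\kappa_Kf-f\|_1\to0$ as $K\to\infty$.

M\"obius inversion, as in \cite{OT14}, gives $f=\sum_{k\le2K}\sum_I\hat f_k(x_I)$ on $\{\xi(B)\le2K\}$. Here $I$ runs over $k$-tuples of distinct particles, and $\hat f_k\in C_0^\infty(B^k)$. Approximate each $\hat f_k$ in $C^1$ by sums of tensor products of functions in $C_0^\infty(B)$. We obtain $p\in\cP$ with $\|\kappa_Kp-\kappa_Kf\|_1$ arbitrarily small. The function $\kappa_Kp$ lies in $\cP_0$, and its outer function $\Theta$ can be taken with compact support. By Fourier inversion, the exponentials $e^{i\la\phi,\xi\ra}$ are therefore total for $\|\cdot\|_1$.

The map $t\mapsto e^{it\la\phi,\xi\ra}$ is holomorphic for this norm in a strip around $\R$, and its Taylor coefficients at $0$ lie in $\cP$. So a continuous linear functional vanishing on $\cP$ vanishes on all exponentials. Hence both $\cP$ and $\cP_0$ are dense in $\cD_\infty^\mu$.

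For $g,g'\in\cP_0$, uniform integrability gives $\cE_L(g,g')\to\cE^\mu(g,g')$. By \eqref{ap2}, $\|\sH_Lg\|_{L^2(\mu_L)}=\|[H,g]\Psi\|\le C_g$. Thus $|\cE^\mu(g,g')|\le C_g\|g'\|_{L^2(\mu)}$, which proves closability. Furthermore,
$$
|\cE_L(g,F_L)-\cE^\mu(g,F)|\le C_g\big(\|F_L-g'\|_{L^2(\mu_L)}+\|F-g'\|_{L^2(\mu)}\big)+o(1).
$$
This gives the first part of \eqref{lsc}. The second follows from the Schwarz inequality on letting $g\to F$ in $\cD^\mu$. \qed

We call a sequence of smooth functions $F_L$ {\em regular} if it converges to an element of $\cD^\mu$. An $L^2(\mu)$-limit of a bounded sequence in $\cD^\mu$ belongs to $\cD^\mu$. Hence \eqref{lsc} has the following consequence.

\vskip2mm\noindent
(R)\quad Let $(F_L^n)_L$ be regular for each $n$. If $\sup_n\limsup_L\cE_L(F_L^n,F_L^n)<\infty$ and $\limsup_L\|F_L-F_L^n\|_{L^2(\mu_L)}\to0$ as $n\to\infty$, then $(F_L)$ is regular.

\subsection{Localization of the ground state.}

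Put $\bar e=\limsup_LE_0(N,L)/L^d$. The next lemma is the usual gluing argument for the thermodynamic limit.

\begin{lem}\label{l3}
Let $n_R$ be random nonnegative integers with $R^{-d}\E n_R\to\rho$ as $R\to\infty$. Then
$$\liminf_{R\to\infty}R^{-d}\,\E E_0(n_R,R)\ge\bar e.$$
\end{lem}

\pf Choose a smooth real $\zeta$, supported in a cube of side $R+2\sqrt R$, such that
$$\sum_{z\in R\Z^d}\zeta(\cdot+z)^2=1,\qquad\sum_{z\in R\Z^d}|\nabla\zeta(\cdot+z)|^2\le C/R.$$
Multiply the periodic $n$-particle ground state by $\prod_j\zeta(x_j)$. The product has norm one on $\R^{dn}$. Since $v\ge0$, its energy is at most $E_0(n,R)+Cn/R$.

Let $R'=R+2\sqrt R+1$. Place $\lfloor L/R'\rfloor^d$ such functions in noninteracting cubes of $\T_L$, with particle numbers given by independent copies of $n_R$. Use their product as a trial function. By \eqref{remove} and the law of large numbers,
$$
\bar e\le R'^{-d}\,\E\big[E_0(n_R,R)+Cn_R/R\big]+\lambda\big(\rho-R'^{-d}\E n_R\big)_+ .
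$$
Now let $R\to\infty$. \qed

We next describe the random displacement. Fix $k\ge1$, $h\in\R^{dk}$, $K\ge1$ and a cutoff $\varphi$. Define $\theta_s$ for $s\in\{\emptyset\}\cup\cI_k$ by
$$
\theta_I=c_0\,\kappa_{2K}\prod_{i\in I}\varphi(x_i),\qquad
\theta_\emptyset=\Big(1-\sum_I\theta_I^2\Big)^{1/2},\qquad c_0^2=\tfrac12(4K)^{-k}.
$$
Then $\sum_s\theta_s^2=1$, $\theta_\emptyset^2\ge\frac12$ and $\sum_s|\nabla\theta_s|^2\le C$.

Let $\Lambda=[-\frac R2+2,\frac R2-2]^d$. Take a smooth $\vartheta:\R^d\to[0,\frac\pi2]$ with $|\nabla\vartheta|\le C$, equal to $0$ on $\Lambda$ and to $\frac\pi2$ outside $[-\frac R2+1,\frac R2-1]^d$. Put $\chi=\cos\vartheta$. Let $z_1,\dots,z_m$ be the centers of disjoint cubes of side $\ell$ in $\Lambda$. Here $\ell$ is large compared with $1$, $|h|$ and the support of $\varphi$, and $m=0$ is allowed. Denote by $\theta^i$ the translate of $\theta$ to $z_i$.

Sample $x$ from $\Psi^2dx$. Given $x$, make the following choices independently.
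\begin{itemize}
\item For $1\le i\le m$, choose $S_i=s$ with probability $\theta_s^i(x)^2$.
\item Put each label $j$ in a set $J$ with probability $\chi(x_j)^2$.
\item Sample standard Gaussian vectors $Z_j\in\R^d$.
\end{itemize}
We write $\E$ for the joint expectation. Set $x'=x-\sum_ih^{S_i}$. The {\em observation} is
$$
Y=(J,(y_j)_{j\in J}),\qquad y_j=x'_j+R^{-2d}Z_j\in\T_R .
$$
The conditional probability of $\sigma=(J,S_1,\dots,S_m)$ given $x$ is $q_\sigma(x)^2$, where
$$
q_\sigma=\prod_i\theta^i_{S_i}\prod_{j\in J}\cos\vartheta(x_j)\prod_{j\notin J}\sin\vartheta(x_j).
$$
Let $\cG_i$ be the $\sigma$-field generated by $Y,S_1,\dots,S_i$. Define
$$
\su=\big(\nabla_j\log(q_\sigma\Psi)(x)\big)_{j\in J},\qquad
\su^i=\E[\su\,|\,\cG_i],\qquad
\omega^i_s={\bf P}(S_i=s\,|\,\cG_{i-1})^{1/2}.
$$
We regard $\omega^i=(\omega_s^i)_s$ as a function of $(Y,S_1,\dots,S_{i-1})$ whose values are unit vectors. Its gradient is taken in $y$, and all norms are Euclidean.

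\begin{lem}\label{l4}
As $R\to\infty$,
$$
\limsup_L\Big\{\E|\su-\su^m|^2+\sum_{i=1}^m\E|\nabla\omega^i|^2\Big\}\le C_0m+o(R^d).
$$
Neither $C_0$ nor the error term depends on $\ell$ or on the sites.
\end{lem}

\pf Let $p_i$ be the density of $(Y,S_1,\dots,S_i)$. For fixed values of the discrete variables, it is a sum of integrals of $(q_\sigma\Psi)^2$ against a product of heat kernels in the variables $y_j-x'_j$. Integration by parts in $x$ gives $\nabla\log\sqrt{p_i}=\su^i$. Since $\omega^i_{S_i}=\sqrt{p_i/p_{i-1}}$, it follows that $\E|\nabla\omega^i|^2=\E|\su^i-\su^{i-1}|^2$. By orthogonality, the expression in braces equals $\E|\su|^2-\E|\su^0|^2$.

We have $\sum_{\sigma:J\ni j}q_\sigma^2=\chi(x_j)^2$. Therefore
$$
\E|\su|^2\le\sum_j\int\Big(\chi(x_j)^2|\nabla_j\Psi|^2+\nabla(\chi^2)(x_j)\cdot\Psi\nabla_j\Psi\Big)dx+\E_L\sum_\sigma|\nabla q_\sigma|^2 .
$$
By translation invariance, the first term in the integral contributes at most $(R/L)^d\|\nabla\Psi\|^2$, and the second contributes zero. Moreover,
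$$\sum_\sigma|\nabla q_\sigma|^2=\sum_j|\nabla\vartheta(x_j)|^2+\sum_{i,s}|\nabla\theta_s^i|^2,$$
and this has mean at most $C(R^{d-1}+m)$.

Let $V(Y)$ be the potential energy of the observation on $\T_R$. Before they are moved, the particles in $J$ do not interact across the boundary of $\T_R$. Their mean potential energy is then at most $(R/L)^d\E_LV$. Each of the $m$ displacements adds at most $C$ to the mean. The noise adds at most $CR^{-2d}\E|J|^2\le C$. Consequently
$$
\tfrac12\E|\su|^2+\E V(Y)\le(R/L)^dE_0(N,L)+C(R^{d-1}+m).
$$
On the other hand, using $\sqrt{p_0}$ as a trial function for each $J$, we get
$$
\tfrac12\E|\su^0|^2+\E V(Y)\ge\E E_0(|J|,R).
$$
As $L\to\infty$, $|J|$ converges in law to a variable with mean $\rho\int\chi^2$. Subtract the two inequalities, and apply Fatou's lemma and Lemma \ref{l3}. \qed

We need versions of $\su^0$ and $\omega^i$ that do not depend on $L$. Fix $R$ and $|J|=n$, identify $J$ with $\{1,\dots,n\}$, and fix $S_1,\dots,S_i$. We call these discrete data a {\em sector}. On a sector, $N(N-1)\cdots(N-n+1)\,p_i(y)$ is the $\mu_L$-integral of a function of $(y,\xi)$ that does not depend on $L$. This function and its $y$-derivatives are bounded and continuous. By (A.1) the integral converges in $C^\infty$.

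The heat kernel on $\T_R$ is bounded below. So the limit is either positive or identically zero, and $|\nabla_jp_i|\le C_Rp_i$. Thus $\su^0$ and $\omega^i$ converge in $C^1$ on each of their sectors whose probability does not tend to zero. Let $\bar\su$ and $\bar\omega^i$ be the limits on those sectors with $n\le n_0$, and zero on all other sectors. These functions are smooth and covariant under relabeling. For $n_0$ large they satisfy
\begin{equation}\label{bar}
\limsup_L\E\big(|\bar\su-\su^0|^2+|\bar\omega^i-\omega^i|^2\big)\le R^{-1},\qquad
\E|\nabla\bar\omega^i|^2\le\E|\nabla\omega^i|^2+o(1)\quad(L\to\infty).
\end{equation}

We first use the case $m=0$. Put $Q_I=\Psi(x+h^I)/\Psi(x)$. We call a function $g(y,\xi)$ on $\R^{dk}\times\M$ {\em local} if it depends only on $y$ and on the particles within a fixed distance of the components of $y$.

\begin{lem}\label{l5}
Fix $k$, $h$ and a ball $B$. For each $\ve>0$ there is a real, bounded, continuous and local $g$ such that
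\begin{equation}\label{loc}
\limsup_L\E_L\sum_{I:\,x_I\in B^k}\big(|\log Q_I-g(x_I,\xi^I)|\wedge1\big)<\ve .
\end{equation}
Furthermore, for $K\ge2$,
\begin{equation}\label{ui}
\E_L\sum_{I:\,x_I\in B^k}Q_I^2\,\1(Q_I>K)\le C/(\log K)^2 .
\end{equation}
\end{lem}

\pf Let $u_j=\nabla_j\log\Psi$, and take $m=0$. If $x_j\in\Lambda$, then $j\in J$ and $\su_j=u_j$. In that case $\E[\bar\su_j|x]=\hat u(x_j,\xi^j)$, where $\hat u$ is bounded, continuous, local and independent of $L$. Lemma \ref{l4}, \eqref{bar} and Jensen's inequality give
$$\limsup_L\E_L\sum_{x_j\in\Lambda}|u_j-\hat u(x_j,\xi^j)|^2=o(R^d).$$
Let $\tau_a$ denote translation by $a$, and set $\tilde u(y,\eta)=|\Lambda|^{-1}\int_\Lambda\hat u(y',\tau_{y'-y}\eta)\,dy'$. Write $\tilde u_j=\tilde u(x_j,\xi^j)$. By translation invariance and Jensen's inequality, for every ball $B'$,
\begin{equation}\label{drift}
\limsup_L\E_L\sum_{x_j\in B'}|u_j-\tilde u_j|^2\le\frac{|B'|}{|\Lambda|}\,o(R^d)\longrightarrow0\qquad(R\to\infty).
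\end{equation}

To integrate \eqref{drift} along a segment, we must bound $\Psi$ from below on that segment. The eigenvalue equation at $x$ and at $x+h^I$ gives
$$
\Psi^{-2}\,{\rm div}(\Psi^2\nabla\log Q_I)+|\nabla\log Q_I|^2=2\big(V(x+h^I)-V(x)\big).
$$
Multiply by $\zeta(x_I)^2\Psi^2$, where $\zeta\in C_0^\infty(\R^{dk})$ is real and equal to $1$ on $B^k$. Integration by parts yields
$$
\E_L\big[\zeta^2|\nabla\log Q_I|^2\big]\le4\,\E_L\big[|\nabla\zeta|^2+\zeta^2|V(x+h^I)-V(x)|\big].
$$
By Lemma \ref{l1}, the sum of the right side over $I$ is bounded, uniformly for bounded $h$. With $u_I=(u_i)_{i\in I}$, we have $u_I(x+h^I)=u_I(x)+\nabla_I\log Q_I$. Using \eqref{ap1} for $u_I(x)$, we obtain
\begin{equation}\label{MI}
\E_L\sum_{I:\,x_I\in B^k}M_I^2\le C,\qquad M_I=|h|\int_0^1|u_I(x+th^I)|\,dt .
\end{equation}
Note that $|\log\Psi(x+th^I)-\log\Psi(x)|\le M_I$ for $0\le t\le1$. The change of variables $x\mapsto x-h^I$, followed by \eqref{MI} for $-h$ and a larger ball, proves \eqref{ui}.

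Now put $g(x_I,\xi^I)=\int_0^1h\cdot\tilde u_I(x+th^I)\,dt$, and let $B'$ be the $|h|$-neighborhood of $B$. The terms with $M_I>K$ or $\xi(B')>K$ contribute at most $C/K$ to \eqref{loc}. For the other terms we have $\Psi(x)^2\le e^{2K}\Psi(x+th^I)^2$. After the change of variables $x\mapsto x-th^I$, their contribution to $\E_L\sum_I|\log Q_I-g|^2$ is at most
$$
|h|^2e^{2K}kK^{k-1}\,\E_L\sum_{x_j\in B'}|u_j-\tilde u_j|^2 .
$$
By \eqref{drift} and the Schwarz inequality, \eqref{loc} holds if we take first $K$ and then $R$ large. \qed

A {\em local difference operator} is a finite sum of operators
\begin{equation}\label{diff}
(A\Phi)(x)=\sum_{I\in\cI_k}a_I(x)\Phi(x+h^I),\qquad a_I(x)=\Theta(x_I,\la\phi_1,\xi\ra,\dots,\la\phi_l,\xi\ra).
\end{equation}
Here $k\ge0$, $\phi_i\in C_0^\infty(\R^d;\R)$, and $\Theta\in C_b^\infty$ vanishes for $x_I$ outside a compact set. None of these data depends on $L$. These operators form an algebra, as one sees by grouping pairs of tuples according to their overlap.

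\begin{lem}\label{l6}
For every local difference operator $A$, the sequence $F_L=A\Psi/\Psi$ is regular.
\end{lem}

\pf {\em Step 1: reduction.} It suffices to treat \eqref{diff} with $k\ge1$. Choose a cutoff $\varphi$ equal to $1$ on a ball that contains the supports of the $\phi_i$, and also all components of $x_I$ and $x_I+h$ whenever $a_I\ne0$.

By \eqref{ap2}, the norms of $A\Psi$, $\la\varphi,\xi\ra A\Psi$ and $GA\Psi=[H,A]\Psi$ are bounded. Hence $\|(1-\kappa_K)F_L\|_{L^2(\mu_L)}\le C/K$. By \eqref{cut}, the energy of $\kappa_KF_L$ is bounded uniformly in $K$ and $L$. In view of (R), we may fix $K$ and replace $a_I$ by $\kappa_Ka_I$. Then $\sum_I(|a_I|^2+|\nabla a_I|^2)\le C$.

Define $\theta$ from this $\varphi$ and this $K$. Then $\theta_I(x+h^I)=c_0$ wherever $a_I(x)\ne0$. With $Q_\emptyset=1$, put
$$
w_s(x)=\theta_s(x+h^s)Q_s(x),\qquad w=(w_s)_s,\qquad\omega=w/|w| .
$$
Thus $F_L=c_0^{-1}\sum_Ia_Iw_I$, $|w|^2\ge\frac12$ and $\E_L|w|^2=1$. By \eqref{ui} and Lemma \ref{l1}, $|w|^2$ is uniformly integrable in $L$. A change of variables and \eqref{ims} give
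\begin{equation}\label{wgrad}
\E_L|\nabla w|^2=\sum_s\E_L\Big[|\nabla\theta_s|^2+2\theta_s^2\big(V(x-h^s)-V(x)\big)\Big]\le C .
\end{equation}
Consider the bounded functions
$$\alpha_L=1/|w|=\omega_\emptyset/\theta_\emptyset,\qquad\beta_L=F_L/|w|.$$
Each has the form $\gamma_L=\sum_sb_s\omega_s$, where $b=(b_s)$ is smooth, local, covariant under relabeling and independent of $L$, with $|b|+|\nabla b|\le C$. In Steps 2 and 3 we show that $\gamma_L$ is regular.

\smallskip
{\em Step 2: approximation by a posterior probability.} Let $\ve>0$. In the definition of $\omega$, replace $Q_I$ by $e^{g(x_I,\xi^I)}$, with $g$ from \eqref{loc}. We obtain a continuous local unit vector $\hat\omega$ that is independent of $L$. By uniform integrability, $g$ can be chosen so that
\begin{equation}\label{hat}
\limsup_L\E_L\big[(1+|w|^2)|\omega-\hat\omega|^2\big]<\ve .
\end{equation}
In particular, $\gamma_L$ converges to some $\gamma\in L^2(\mu)$.

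Take $\ell$ so large that $\hat\omega$ and $b$ depend only on the particles in the centered cube of side $\ell/2$. For large $R$, choose $m\ge c(R/\ell)^d$ sites. By Lemma \ref{l4} and \eqref{bar}, for each sufficiently large $R$ there is an index $i$ with
\begin{equation}\label{good}
\liminf_L\E|\nabla\bar\omega^i|^2\le C_0+1 .
\end{equation}
Until the end of Step 3, we translate $w,\omega,\hat\omega,b$ and $\gamma_L$ to the site $z_i$.

Let $x^*=x-h^{S_i}$. Let $\sigma'$ denote $\sigma$ with $S_i$ omitted, and let $q_{\sigma'}$ be $q_\sigma$ without the factor $\theta^i_{S_i}$. The displacement at $z_i$ does not change $q_{\sigma'}$. Therefore the joint density of $(x^*,S_i,\sigma')$ is
$$w_{S_i}(x^*)^2\,\Psi(x^*)^2\,q_{\sigma'}(x^*)^2.$$
It follows that $x^*$ has density $|w|^2\Psi^2$, and that ${\bf P}(S_i=s\,|\,x^*,\sigma',Z)=\omega_s(x^*)^2$. Since $Y,S_1,\dots,S_{i-1}$ are functions of $(x^*,\sigma',Z)$, we have
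$$
(\omega_s^i)^2=\E[\omega_s(x^*)^2\,|\,\cG_{i-1}] .
$$
The vector $\hat\omega(Y)$ is $\cG_{i-1}$-measurable and has nonnegative entries. The triangle inequality in conditional $L^2$ thus gives
$$\E|\omega^i-\hat\omega(Y)|^2\le\E|\omega(x^*)-\hat\omega(Y)|^2.$$

In the cube around $z_i$, the observation differs from $x^*$ only through the noise, and $\E\max_{j\in J}R^{-2d}|Z_j|\le CR^{-d}$. The functions $\hat\omega$ and $b$ are bounded. They are uniformly continuous as long as the number of particles in this cube stays bounded. Hence $\hat\omega(Y)-\hat\omega(x^*)$ and $b(Y)-b(x^*)$ tend to zero in mean square as $R\to\infty$, uniformly in $L$ and $i$. Put $\bar\gamma=\sum_sb_s(Y)\bar\omega_s^i$. By \eqref{bar}, \eqref{hat} and \eqref{good}, for $R$ large,
\begin{equation}\label{gam}
\limsup_L\E|\bar\gamma-\gamma_L(x^*)|^2\le C\ve,\qquad|\bar\gamma|\le C,\qquad\liminf_L\E|\nabla\bar\gamma|^2\le C .
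\end{equation}
Here and in Step 3, $C$ is independent of $\ve$, $\ell$ and $R$.

\smallskip
{\em Step 3: averaging.} Define $f(x)=\E[\bar\gamma\,|\,x,\ S_i=\emptyset]$. This is a bounded local function on $\M$ that is independent of $L$. It is smooth, because the probabilities $q_{\sigma'}^2$ are smooth. Since ${\bf P}(S_i=\emptyset\,|\,x)\ge\frac12$, Jensen's inequality and \eqref{gam} give
$$\limsup_L\E_L|f-\gamma_L|^2\le C\ve.$$
Writing $\E'$ for the conditional expectation that defines $f$, we have
$$
\nabla f=\E'[\nabla\bar\gamma]+\E'[\bar\gamma\,\nabla\log q_{\sigma'}^2].
$$
The mean square of the first term is at most $2\E|\nabla\bar\gamma|^2$.

For the second term, fix $x$. The variable $\sigma'$ consists of independent choices $\sigma_a$, one for each remaining site and one for each particle. Let $\eta_a$ be the gradient in $x$ of the logarithm of the probability of $\sigma_a$. Then $\E'\eta_a=0$ and $\E'|\eta_a|^2\le C$. Different $\eta_a$ are supported on disjoint sets of particle coordinates, because the cubes are disjoint and $\nabla\vartheta=0$ on $\Lambda$. The Schwarz and Bessel inequalities give
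$$
\Big|\E'\Big[\bar\gamma\sum_a\eta_a\Big]\Big|^2=\sum_a|\E'[\bar\gamma\eta_a]|^2
\le C\sum_a{\rm Var}'\big(\E'[\bar\gamma|\sigma_a]\big)\le C\,{\rm Var}'(\bar\gamma)\le C .
$$
Thus $\liminf_L\cE_L(f,f)\le C$.

Translate $f$ back from $z_i$ to the origin. Since $|\nabla f|^2$ is nonnegative and continuous on $\M$, (A.1) gives $\cE^\mu(f,f)\le C$. Also $\|f-\gamma\|^2_{L^2(\mu)}\le C\ve$. Letting $\ve\to0$, we conclude that $\gamma\in\cD^\mu$.

\smallskip
{\em Step 4: recovering $F_L$.} The Dirichlet space $\cD^\mu$ is stable under smooth compositions of bounded elements. So for each $\delta>0$ the sequence
$$
F_L^\delta=\frac{\alpha_L\beta_L}{\alpha_L^2+\delta}=\frac{F_L}{1+\delta|w|^2}
$$
is regular. The map $w\mapsto w/(1+\delta|w|^2)$ is $1$-Lipschitz, so $|\nabla F_L^\delta|\le C(|w|+|\nabla w|)$. By \eqref{wgrad}, the energies of $F_L^\delta$ are bounded uniformly in $\delta$ and $L$. Finally, $|F_L|\le C|w|$ and $|w|^2$ is uniformly integrable. Hence $\sup_L\|F_L-F_L^\delta\|_{L^2(\mu_L)}\to0$ as $\delta\to0$, and (R) applies. \qed

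\subsection{Propagation in real time.}

\begin{lem}\label{l7}
Let $f=e^{i\la\phi,\xi\ra}$ with $\phi\in C_0^\infty(\R^d;\R)$, and let $t\in\R$. Then $e^{it\sH_L}f$ is regular.
\end{lem}

\pf By complex conjugation we may assume $t\ge0$. Put $\Phi_s=e^{isG}(f\Psi)$. The finite sums $D$ of operators $\sum_{I\in\cI_k}\zeta(x_I)\partial_I^\alpha$, with $k\ge0$ and $\zeta\in C_0^\infty(\R^{dk})$, form an algebra. It is stable under $[H,\cdot]$ and contains $f^{-1}[H,f]$. We have
$$G(fD\Psi)=f\big(f^{-1}[H,f]D+[H,D]\big)\Psi.$$
Iterating this identity and using \eqref{ap2}, we obtain
\begin{equation}\label{smooth}
\|(1+G)^m\Phi_s\|=\|(1+G)^m(f\Psi)\|\le C_m\qquad\text{for all }m .
\end{equation}

\smallskip
{\em Step 1: a bounded Hamiltonian.} Let $\psi_z=\psi(\cdot-z)$, $z\in\Z^d$, be a smooth partition of unity with $\psi$ compactly supported. Set
$$
H_z=-\frac12\sum_j\nabla_j\cdot\psi_z(x_j)\nabla_j+\frac12\sum_{i\ne j}\psi_z(x_i)v(x_i-x_j).
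$$
Fix $p=14d+7$, and let $M\ge2p$ be large. Replace each partial derivative in $H_z$ by the antisymmetric $(2p+1)$-point difference quotient with step $1/M$ that is exact on polynomials of degree $2p$. Call the resulting symmetric operator $\tilde H_z$.

Let $B_z=B_0+z$ be a ball containing the $2$-neighborhood of the support of $\psi_z$. Let $\varphi_z$ be the translates of a cutoff equal to $1$ on $B_0$. Define
$$
T_z=\kappa(\la\varphi_z,\xi\ra/M)\,\tilde H_z .
$$
The operator $\tilde H_z$ moves particles only within $B_z$, so the two factors commute. Thus $T_z$ is a self-adjoint local difference operator. It vanishes where $\xi(B_z)>2M$. Consequently, for each single coordinate derivative $\partial$,
\begin{equation}\label{Tz}
\|T_z\|+\|[\partial,T_z]\|+\|[\partial,[\partial,T_z]]\|\le CM^3 .
\end{equation}
There is $r$, independent of $M$, such that $T_z$ commutes with $T_{z'}$ and $H_{z'}$ whenever $|z-z'|>r$.

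By Taylor's formula, $M^{2p}(H_z-\tilde H_z)$ is a finite sum of averages, over $|h|\le1$, of operators as in \eqref{ap2}. Here $k=1$, $|\alpha|\le2p+2$, and the coefficients are bounded independently of $M$. Also $1-\kappa(\la\varphi_z,\xi\ra/M)\le(\la\varphi_z,\xi\ra/M)^{2p}$. Hence Lemma \ref{l1} gives, uniformly in $z$,
\begin{equation}\label{HT}
\|(H_z-T_z)\Phi\|\le CM^{-2p}\|(1+G)^m\Phi\| .
\end{equation}

Put $R=M^4$ and let $L>10R$. Define
$$
H'=\sum_{|z|\le R}T_z,\qquad A(s)=e^{isH'}fe^{-isH'} .
$$
The operator $A(s)$ is unitary. It preserves smooth functions, since $H'$ is bounded on every Sobolev space.

\smallskip
{\em Step 2: approximation in norm.} We recall the Lieb--Robinson argument. For an operator $O$ write $O_s=e^{-isH'}Oe^{isH'}$. For $|z|\le R+r$, let $W$ be the sum of the terms $T_{z'}$ of $H'$ with $|z'-z|\le r$. By the Jacobi identity,
$$
\frac d{ds}[(T_z)_s,f]=-i\big[W_s,[(T_z)_s,f]\big]+i\big[(T_z)_s,[W_s,f]\big].
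$$
The first term generates a unitary conjugation. Therefore $c_z(s)=\|[T_z,A(s)]\|=\|[(T_z)_s,f]\|$ satisfies
$$
c_z(s)\le c_z(0)+CM^3\sum_{|z'-z|\le r,\ |z'|\le R}\int_0^sc_{z'}(s')\,ds' .
$$
We have $c_z(0)=0$ outside a fixed ball. Gronwall's inequality for $\max_ze^{|z|}c_z(s)$ gives
\begin{equation}\label{LR}
c_z(s)\le CM^3\exp(CM^3s-|z|).
\end{equation}

The operator $H-\sum_{|z|\le R+r}H_z$ commutes with $H'$ and with $f$. Since $G\Psi=0$,
\begin{align*}
i\frac d{ds}\la\Phi_s,A(s)\Psi\ra&=\la\Phi_s,[H-H',A(s)]\Psi\ra\\
&=\sum_{|z|\le R+r}\la\Phi_s,[H_z-T_z,A(s)]\Psi\ra+\sum_{R<|z|\le R+r}\la\Phi_s,[T_z,A(s)]\Psi\ra .
\end{align*}
Each term of the first sum is bounded by $\|(H_z-T_z)\Phi_s\|+\|(H_z-T_z)\Psi\|$. This is at most $CM^{-2p}$ by \eqref{smooth} and \eqref{HT}. For $0\le s\le t$, the second sum is $O(e^{-M})$ by \eqref{LR}. The vectors $\Phi_s$ and $A(s)\Psi$ have norm one and agree at $s=0$. Therefore
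\begin{equation}\label{near}
\|\Phi_t-A(t)\Psi\|^2=2-2\,{\rm Re}\,\la\Phi_t,A(t)\Psi\ra\le CM^{4d-2p}.
\end{equation}

\smallskip
{\em Step 3: approximation in energy.} Let $\partial$ be a coordinate derivative of particle $j$, and write $A=A(t)$. By \eqref{Tz} and Duhamel's formula,
$$
\|[\partial,A]\|+\|[\partial,[\partial,A]]\|\le C(R^dM^3)^2=CM^{8d+6}.
$$
Let $B$ be the centered ball of radius $2R$. The operator $A$ and these two commutators commute with every $\1_B(x_i)$. The commutators vanish on $\{x_j\notin B\}$. Now
$$[\Delta,A]=\sum_\partial\big(2[\partial,A]\partial+[\partial,[\partial,A]]\big),$$
and at a given point at most $d\,\xi(B)$ summands are nonzero. By the Schwarz inequality,
$$
\|[\Delta,A]\Psi\|^2\le CM^{16d+12}\sum_j\int\xi(B)\1_B(x_j)\big(|\nabla_j\Psi|^2+\Psi^2\big)dx\le CM^{16d+12}R^{2d}.
$$
In the last step we covered $B$ by unit balls and used \eqref{ap1}. Only pairs of particles in $B$ contribute to $[V,A]$, so $\|[V,A]\Psi\|\le C\|\xi(B)^2\Psi\|\le CR^{2d}$. Altogether,
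$$\|GA(t)\Psi\|=\|[H,A(t)]\Psi\|\le CM^{12d+6}.$$
Together with \eqref{smooth} and \eqref{near}, this yields
\begin{equation}\label{energy}
\|G^{1/2}(\Phi_t-A(t)\Psi)\|^2\le CM^{2d-p}M^{12d+6}=C/M .
\end{equation}

For fixed $M$, expand $A(t)=\sum_{n\ge0}(it)^nA^{(n)}/n!$, where $A^{(0)}=f$ and $A^{(n+1)}=[H',A^{(n)}]$. Each $A^{(n)}$ is a local difference operator. The norms of $A^{(n)}$ and of its first two commutators with $\partial$ are at most $C_M^{n+1}$. After enlarging $C_M$, the preceding estimate gives $\|(1+G)A^{(n)}\Psi\|\le C_M^{n+1}$. So the series for $A(t)\Psi$ converges in the graph norm of $G$, uniformly in $L$.

By Lemma \ref{l6} and (R), $A(t)\Psi/\Psi$ is regular. Letting $M\to\infty$ in \eqref{near} and \eqref{energy} and using (R) again, we see that $\Phi_t/\Psi$ is regular. \qed

\noindent{\bf Proof of Theorem \ref{th1}}. Part (1) is contained in Lemma \ref{l2}. Let $f$ be as in Lemma \ref{l7}, and let $F_t\in\cD^\mu$ be the limit of $e^{it\sH_L}f$. By \eqref{lsc}, $\|F_t\|_1\le\|f\|_1$. Again by \eqref{lsc}, and by dominated convergence, the finite-volume Schr\"odinger equation gives
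$$
\la g,F_t\ra_{L^2(\mu)}=\la g,f\ra_{L^2(\mu)}+i\int_0^t\cE^\mu(g,F_s)\,ds,\qquad g\in\cP_0 .
$$
Since $\cP_0$ is a core, this extends to all $g\in\cD^\mu$. Let $\Pi$ be a spectral projection of $\sH$ for a bounded interval. Then $\Pi F_t$ solves a linear equation with the bounded generator $i\sH\Pi$. Hence $F_t=e^{it\sH}f$. The exponentials are total and the groups are unitary, so
\begin{equation}\label{group}
F_L\to F\quad\text{implies}\quad e^{it\sH_L}F_L\to e^{it\sH}F .
\end{equation}
For $a\ge0$ and $t>0$ we have $e^{-ta}=\pi^{-1}\int e^{isa}\,t(t^2+s^2)^{-1}ds$. Thus \eqref{group} also holds for the semigroups. Alternating the semigroups with multiplication by functions in $C_b(\M)$, we obtain convergence of all finite-dimensional distributions to the asserted ones.

It remains to prove tightness. By It\^o's formula and reversibility, an increment of $\la\phi,\Xi_L\ra$ is half the difference of a forward and a backward martingale increment. This is the Lyons--Zheng decomposition \cite[Section 5.7]{FOT}. Both martingales have quadratic variation $\int\la|\nabla\phi|^2,\Xi_L\ra\,dt$. The Burkholder inequality and Lemma \ref{l1} give
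$$
\E|\la\phi,\Xi_L(t)\ra-\la\phi,\Xi_L(s)\ra|^4\le C_\phi|t-s|^2,\qquad\phi\in C_0^\infty(\R^d;\R).
$$
A suitable countable family of such linear statistics embeds $\M$ as a closed subset of $\R^{\mathbb N}$. Kolmogorov's criterion therefore gives tightness in $C([0,\infty);\M)$. \qed

\section{Proof of Theorem \ref{th2}.}

(1) We claim that $\Psi^{-1}A(F_L\Psi)$ converges whenever $A\in\fA$ and $F_L\to F$. The operators are bounded uniformly in $L$, and $Ag\in\fA$ for $g\in\cP_0$. So it suffices to take $F_L=1$.

Let $A$ be an observable in the cube $B$. Since $\xi(B)$ is tight, we may assume that only one component $A_n$ is nonzero. Let $\Pi$ be the spectral projection of the Neumann Laplacian on $B^n$ for the interval $[0,K]$. On $\{\xi(B)=n\}$, \eqref{ap1} gives
$$\|(1-\Pi)\Psi\|^2\le K^{-1}\sum_j\|\1_B(x_j)\nabla_j\Psi\|^2\le C/K.$$
We may therefore replace $A_n$ by the finite rank operator $A_n\Pi$. By approximation in operator norm, we may further assume that $A_n$ has a kernel $a\in C_0^\infty(B^n\times B^n)$, symmetric in each group of variables. Then
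$$
\frac{A\Psi}{\Psi}=\frac{\1(\xi(B)=n)}{n!}\int_{\R^{dn}}\sum_{I\in\cI_n}a(x_I,x_I+h)\frac{\Psi(x+h^I)}{\Psi(x)}\,dh .
$$
The integrand vanishes for $h$ outside a bounded set. It is bounded in norm by \eqref{ap2}, and it converges for each $h$ by Lemma \ref{l6}. The indicator converges because it is continuous $\mu$-almost everywhere. This proves the claim.

Define $\pi(A)F$ to be the limit. Sums, products and adjoints pass to the limit, so $\pi$ is a $*$-representation. Bounded continuous local functions act by multiplication. The convergence of the correlation functions follows from the claim and \eqref{group}. If two sequences have the same $v$ and $\mu$, then the interlaced sequence also satisfies (A.1), since $\rho$ is the intensity of $\mu$. Hence they give the same $\pi$.

(2) Let $\mu_L^{[1]}$ be the reduced Campbell measure, defined by $\int g\,d\mu_L^{[1]}=\E_L\sum_jg(x_j,\xi^j)$. Fix a ball $B$. By (A.1) and Lemma \ref{l1}, the restrictions of $\mu_L^{[1]}$ to $B\times\M$ converge weakly to $\rho\,dy\,\mu_y(d\eta)$.

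Apply Lemma \ref{l5} with $k=1$. It shows that $Q_j$, as a function of $(x_j,\xi^j)$, converges in $L^2$ of these measures in the sense of Section 2. Denote the limit by $Q(y,\eta)\ge0$. For bounded continuous $g$ supported in $B\times\M$, a change of variables gives
$$
\E_L\sum_jg(x_j,\xi^j)Q_j^2=\E_L\sum_jg(x_j-h,\xi^j).
$$
In the limit we find $\mu_{y+h}=Q(y,\cdot)^2\mu_y$ for almost every $y\in B$. By translation covariance, $\mu_h\ll\mu_0$ for every $h$, and so all the Palm measures are equivalent. Finally,
$$
|B|\,\Gamma_L(h)=\E_L\sum_{x_j\in B}Q_j\longrightarrow\rho\int_B\int Q(y,\eta)\,\mu_y(d\eta)\,dy=\rho\,|B|\int\sqrt{d\mu_0\,d\mu_h}.
$$
This completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{AKR} S. Albeverio, Yu. G. Kondratiev and M. R\"ockner, Diffeomorphism groups and current algebras: configuration space analysis in quantum theory, Rev. Math. Phys. {\bf 11} (1999), 1--23.
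\bibitem{Ara} H. Araki, Hamiltonian formalism and the canonical commutation relations in quantum field theory, J. Math. Phys. {\bf 1} (1960), 492--504.
\bibitem{BR} O. Bratteli and D. W. Robinson, {\it Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed., Springer, 1997.
\bibitem{Buc} D. Buchholz, The resolvent algebra of non-relativistic Bose fields: observables, dynamics and states, Comm. Math. Phys. {\bf 362} (2018), 949--981.
\bibitem{Car} E. A. Carlen, Superadditivity of Fisher's information and logarithmic Sobolev inequalities, J. Funct. Anal. {\bf 101} (1991), 194--211.
\bibitem{DS} R. F. Dashen and D. H. Sharp, Currents as coordinates for hadrons, Phys. Rev. {\bf 165} (1968), 1857--1866.
\bibitem{DLL} A. Deuchert, J. Lampart and M. Lemm, Dynamics and equilibrium states of infinite systems of lattice bosons, preprint (2025).
\bibitem{Ebe} A. Eberle, {\it Uniqueness and Non-Uniqueness of Semigroups Generated by Singular Diffusion Operators}, Lecture Notes in Math. {\bf 1718}, Springer, 1999.
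\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, {\it Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.
\bibitem{GNRS} M. Gebert, B. Nachtergaele, J. Reschke and R. Sims, Lieb--Robinson bounds and strongly continuous dynamics for a class of many-body fermion systems in $\R^d$, Ann. Henri Poincar\'e {\bf 21} (2020), 3609--3637.
\bibitem{Gir} M. Girardeau, Relationship between systems of impenetrable bosons and fermions in one dimension, J. Math. Phys. {\bf 1} (1960), 516--523.
\bibitem{GGPS} G. A. Goldin, J. Grodnik, R. T. Powers and D. H. Sharp, Nonrelativistic current algebra in the $N/V$ limit, J. Math. Phys. {\bf 15} (1974), 88--100.
\bibitem{GKR} M. Grothaus, Yu. G. Kondratiev and M. R\"ockner, $N/V$-limit for stochastic dynamics in continuous particle systems, Probab. Theory Related Fields {\bf 137} (2007), 121--160.
\bibitem{KT} M. Katori and H. Tanemura, Noncolliding Brownian motion and determinantal processes, J. Stat. Phys. {\bf 129} (2007), 1233--1277.
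\bibitem{KOT} Y. Kawamoto, H. Osada and H. Tanemura, Uniqueness of Dirichlet forms related to infinite systems of interacting Brownian motions, Potential Anal. {\bf 55} (2021), 639--676.
\bibitem{KS} K. Kuwae and T. Shioya, Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry, Comm. Anal. Geom. {\bf 11} (2003), 599--673.
\bibitem{KuS} T. Kuwahara and K. Saito, Lieb--Robinson bound and almost-linear light cone in interacting boson systems, Phys. Rev. Lett. {\bf 127} (2021), 070403.
\bibitem{LaR} O. E. Lanford and D. Ruelle, Observables at infinity and states with short range correlations in statistical mechanics, Comm. Math. Phys. {\bf 13} (1969), 194--215.
\bibitem{LR} E. H. Lieb and D. W. Robinson, The finite group velocity of quantum spin systems, Comm. Math. Phys. {\bf 28} (1972), 251--257.
\bibitem{Men} R. Menikoff, The Hamiltonian and generating functional for a nonrelativistic local current algebra, J. Math. Phys. {\bf 15} (1974), 1138--1152.
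\bibitem{O96} H. Osada, Dirichlet form approach to infinite-dimensional Wiener processes with singular interactions, Comm. Math. Phys. {\bf 176} (1996), 117--131.
\bibitem{O13} H. Osada, Interacting Brownian motions in infinite dimensions with logarithmic interaction potentials, Ann. Probab. {\bf 41} (2013), 1--49.
\bibitem{OO} H. Osada and S. Osada, Infinite-dimensional stochastic differential equations for Coulomb random point fields, arXiv:2508.21658.
\bibitem{OT14} H. Osada and H. Tanemura, Cores of Dirichlet forms related to random matrix theory, Proc. Japan Acad. Ser. A {\bf 90} (2014), 145--150.
\bibitem{OT16} H. Osada and H. Tanemura, Strong Markov property of determinantal processes with extended kernels, Stochastic Process. Appl. {\bf 126} (2016), 186--208.
\bibitem{OT20} H. Osada and H. Tanemura, Infinite-dimensional stochastic differential equations and tail $\sigma$-fields, Probab. Theory Related Fields {\bf 177} (2020), 1137--1242.
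\bibitem{Spo} H. Spohn, Interacting Brownian particles: a study of Dyson's model, in {\it Hydrodynamic Behavior and Interacting Particle Systems}, IMA Vol. Math. Appl. {\bf 9}, Springer, 1987, 151--179.
\bibitem{VM} R. Vilela Mendes, Current algebra, statistical mechanics and quantum models, arXiv:1711.03027.
\end{thebibliography}

\end{document}
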